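# Intercausal Reasoning without Monotonicity: The Boolean Interaction Functions with Unambiguous Product Synergies

Claude

*Autonomous unpublished manuscript*

## Abstract

The product synergy of two causes in a Bayesian network says whether, once their common effect is observed, one cause makes the other more or less likely. In a causal independence model, this sign usually depends on the numerical parameters. We determine all Boolean interaction functions, of any number of binary causes, for which the sign is independent of the parameters for every pair of causes and both values of the effect. No monotonicity, symmetry or decomposability is assumed. Apart from threshold gates over read-once formulas, each such function consists of two mirrored priority lists joined by one of three selectors: a switch, a casting vote or a bridge. Arbitrarily many of the causes may both promote and inhibit the effect. We also classify the interaction functions with binary causes and any finite number of effect values whose signs are independent of the parameters under every indirect observation of the effect.

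**Keywords & Phrases:** Bayesian networks, causal independence, explaining away, read-once functions, correlation inequalities.

## 1 Introduction

Independent causes generally become dependent when their common effect is observed. Qualitative probabilistic networks [11] record the direction of this dependence by a sign, the product synergy [12]. Such a sign is most useful to a network developer when it can be fixed before any probability has been assessed.

Causal independence models [3] suggest a way of doing so, because they separate the logic of an interaction from its strength. Lucas [5] proposed a catalogue of Boolean interaction functions, each with a qualitative pattern of signs. He analysed product synergies for the functions obtained by iterating one binary operator, and left open which patterns arise from the others. Some entries of such a catalogue are ambiguous, and these support no intercausal inference. It is therefore natural to ask for all functions without an ambiguous product synergy.

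Monotonicity is not necessary for this. Lucas models two antagonistic antibiotics by an exclusive OR. The influence of each drug on the effect is ambiguous, yet both product synergies have a sign. For the exclusive OR of three causes these signs are lost, and it is not evident how far the example can be extended.

The aim of this paper is to give the complete answer, for all $2^{2^n}$ Boolean functions and all $n$. Theorem 1 shows that there are four forms. Causes with an ambiguous influence can occur in any number, but they must be arranged in one order of priority. Theorem 2 treats indirect evidence, for binary causes and an effect with finitely many values.

Section 2 fixes the notation. Section 3 states and proves the classification, Section 4 deals with indirect evidence, and Section 5 relates the results to earlier work.

## 2 Preliminaries

### 2.1 Causal independence

Each binary cause $C_k$, $k=1,\ldots,n$, has a binary intermediate variable $I_k$. Independently of the others, $I_k$ is true with probability $q_k\in(0,1]$ if $C_k$ is present, and is false if $C_k$ is absent. The effect is $E=f(I_1,\ldots,I_n)$. For Boolean $f$,

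$$\Pr(e\mid C_1,\ldots,C_n)=F(p)=\sum_{f(x)=1}\ \prod_k p_k^{x_k}(1-p_k)^{1-x_k},$$

where $p_k$ is $q_k$ or $0$ according as $C_k$ is present or absent. The polynomial $F$ is affine in each variable. Subscripts on $F$ denote partial derivatives, and superscripts fix values, as in $F_i^{j=1}$. The polynomials of $g$ and $h$ are $G$ and $H$.

### 2.2 Boolean functions

From now on lower-case letters denote Boolean variables. A bar denotes negation, and juxtaposition denotes conjunction. A *restriction* is obtained by fixing variables, and is *proper* if at least one is fixed. A *context* for a set of variables fixes all the others. The *type* of a pair in a context is the resulting function of that pair.

A variable $i$ is *pivotal* at a Boolean point where $F_i\neq0$, and *essential* if there is such a point. It is *positive* if $F_i\geq0$ everywhere, and *negative* if $F_i\leq0$ everywhere. In these cases it is *unate*. Otherwise it is *binate*, which corresponds to an ambiguous qualitative influence. For pairs we use the following terms:

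- $i$ and $j$ *interact* if $F_{ij}\not\equiv0$;
- $i$ *controls* $j$ if the pair never has type $j$ or $\bar j$;
- $i$ and $j$ are *crossed* if neither controls the other;
- unate $i$ and $j$ are *twins* if, once made positive, they enter $f$ only through $ij$ or only through $i\vee j$.

A function is *read-once* if it is constant or has an AND/OR formula in literals of distinct variables. We take the operators in its tree to alternate. The threshold function $t_\theta$ is true when at least $\theta$ arguments are true. The *path* is $x_1x_2\vee x_2x_3\vee x_3x_4$. *Duality* means negating a function and all its variables.

We use the monotone case of a theorem of Stetsenko [8]; see also [9].

**Stetsenko's theorem.** *A monotone increasing function that is not read-once, but whose proper restrictions all are, is up to renaming the path or one of*

$$x_1(x_2\vee\cdots\vee x_n)\vee x_2\cdots x_n\quad(n\geq3),\qquad x_1x_2\vee x_3x_4\vee x_1x_4x_5\vee x_2x_3x_5. \tag{1}$$

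Each of these functions has a pair of type AND in one context and of type OR in another. No read-once function has such a pair.

### 2.3 Qualitative probabilistic networks

Let $F^{11},F^{10},F^{01},F^{00}$ be obtained by fixing $i$ and $j$. The product synergy of $C_i$ and $C_j$ given $e$ is the sign of the determinant of $\Pr(e\mid C_i,C_j,\ldots)$, with the other causes fixed. This determinant is $q_iq_jX_{ij}$, and given $\bar e$ it is $q_iq_j\bar X_{ij}$, where

$$X_{ij}=F^{11}F^{00}-F^{10}F^{01}=FF_{ij}-F_iF_j,\qquad \bar X_{ij}=X_{ij}-F_{ij}. \tag{2}$$

Two consequences will be used often:

$$X_{ij}=F^{j=0}F_i^{j=1}-F^{j=1}F_i^{j=0},\qquad \bar X_{ij}=(1-F^{j=1})F_i^{j=0}-(1-F^{j=0})F_i^{j=1}, \tag{3}$$

$$(1-F)X_{ij}+F\bar X_{ij}=-F_iF_j. \tag{4}$$

We call $f$ *definite* if none of the polynomials $X_{ij},\bar X_{ij}$ takes both signs on $[0,1]^n$. Definiteness is preserved by restriction and by negating variables or $f$. A strict inequality such as $X_{ij}>0$ will mean that this sign is taken somewhere.

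We work from (2) throughout. Expansion (16) of [5] omits the products of terms from different contexts, and these matter. For $k\vee ij$, the determinant vanishes at $k=0$ and at $k=1$, but $X_{ij}=p_k(1-p_k)$.

## 3 Qualitative analysis of definite functions

### 3.1 Four forms of interaction

A *mirror pair* consists of two functions

$$g=y_1\circ_1(y_2\circ_2\cdots(y_m\circ_m a)\cdots),\qquad h=\bar y_1\circ_1(\bar y_2\circ_2\cdots(\bar y_m\circ'_m b)\cdots).$$

Each operator is $\wedge$ or $\vee$, and only the last operator may differ between $g$ and $h$. For $m=0$, we have $g=a$ and $h=b$. Consider the following forms.

| Form | Name | Function |
|---|---|---|
| (T) | threshold | $t_\theta(A_1,\ldots,A_d)$ |
| (S) | switch | $sg\vee\bar sh$ |
| (C) | casting vote | $A_1A_2\vee A_1g\vee A_2h$ |
| (B) | bridge | $A_1A_2\vee A_3A_4\vee A_1A_4g\vee A_2A_3h$ |

Here $(g,h)$ is a mirror pair and $s,y_1,\ldots,y_m$ are distinct variables. The *blocks* $A_r$ and the functions $a,b$ are increasing read-once functions, possibly constant, on pairwise disjoint sets of further variables.

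Let $\mathcal K$ be the class of functions having one of these forms after negation of some variables. It contains the read-once functions, as $t_1(A_1)$, and is closed under negating the output. By symmetry any block can be renamed $A_1$, possibly exchanging $g$ and $h$.

**Theorem 1** *A Boolean function is definite if and only if it belongs to $\mathcal K$.*

In the antibiotic example, let $s$ denote the activity of one drug and $\bar y$ that of the other. Suppose that each works only alone, and only under its own read-once condition, $a$ or $b$. If these conditions have disjoint variables, then $sya\vee\bar s\bar yb$ is definite. A single condition shared by the two drugs destroys definiteness, as Lemma 1 will show.

**Proposition 1** *Every function in $\mathcal K$ is definite.*

*Proof:* Say that $j$ *steers* $i$ if $F_i^{j=1}\geq0\geq F_i^{j=0}$, or if both reverse inequalities hold. By (3), the first case gives $X_{ij}\geq0\geq\bar X_{ij}$ and the second gives the reverse.

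Suppose that a positive variable is replaced by $ij$ or $i\vee j$. Then $i$ and $j$ inherit its synergies, up to non-negative factors, and $j$ steers $i$. The other pairs keep their signs. Constants arise by restriction. We may therefore assume that $a$, $b$ and all blocks are single variables.

In (T), $X_{ij}=T_{\theta-2}T_\theta-T_{\theta-1}^2$, where $T_l$ is the probability that at least $l$ other variables are true. A sum of independent bits has a log-concave distribution, and hence log-concave tails. Thus $X_{ij}\leq0$, and likewise $\bar X_{ij}\leq0$.

In the other forms, the selector variables ($s$ or the blocks) give $g$ at one point, $h$ at the opposite point, and constants elsewhere. Each of them therefore steers every variable of $g$ and $h$. Each $y_r$ steers the later $y$'s, and also $a$ and $b$. The variables $a,b$ do not interact, so both their synergies are $-F_aF_b\leq0$.

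Only pairs of blocks remain. In (C), $X_{12}=-GH$ and $\bar X_{12}=-(1-G)(1-H)$. In (B), write $\bar p=1-p$. By symmetry there are three cases.

- For $(A_1,A_2)$ we have $F^{11}=1$, $F^{00}=p_3p_4$, $F^{10}\leq p_4$ and $F^{01}\leq p_3$. Hence $X\geq0\geq\bar X$.
- For $(A_1,A_3)$ we have $F^{00}=0$, $1-F^{11}=\bar p_2\bar p_4$, $1-F^{10}\leq\bar p_2$ and $1-F^{01}\leq\bar p_4$. Hence $\bar X\geq0\geq X$.
- For $(A_1,A_4)$ we have $F^{10}=p_2$, $F^{01}=p_3$, $F^{00}\leq p_2p_3$ and $1-F^{11}\leq\bar p_2\bar p_3$. Hence $X,\bar X\leq0$. □

The rest of this section proves the converse.

### 3.2 Links and rivals

**Lemma 1** *If $s\wedge g$ or $s\vee g$ is definite, where $s$ does not occur in $g$, then $g$ is read-once.*

*Proof:* By duality take $F=p_sG$. Then $\bar X_{is}=-G_i$, so $g$ is unate. As $p_s\to0$, the quotient $\bar X_{ij}/p_s$ tends to $-G_{ij}$, which therefore has constant sign. Make $g$ increasing. No pair has both types AND and OR, so $g$ is read-once by Stetsenko's theorem. □

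In the remainder of Section 3.2, $f$ is definite, is not read-once, and depends on all its variables.

**Lemma 2** *No $X_{ij}$ or $\bar X_{ij}$ vanishes identically. If $z$ is binate, then $X_{zk}$ and $\bar X_{zk}$ have opposite signs for every $k\neq z$.*

*Proof:* Suppose $X_{ij}\equiv0$. By unique factorisation, $F$ is a product of two polynomials, one containing $p_i$ and the other $p_j$ (cf. [7]). Their variables are disjoint. Scaled to equal 1 at a true point of $f$, they are restrictions of $F$. So $f$ is a conjunction of two non-constant functions of disjoint variables. Both are read-once by Lemma 1, a contradiction. The same argument applies to $1-F$.

Let $z$ be binate. Some irreducible factor $Q$ of $F_z$ changes sign in the open cube, and it does so along a segment parallel to an axis. Its zeros therefore include the graph of a rational function over an open set, across which $Q$ changes sign. Every polynomial vanishing on this graph is divisible by $Q$. In particular, a multiple of $Q$ with constant sign is divisible by $Q^2$.

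Suppose that $k\neq z$ does not occur in $Q$. Then $Q$ divides $F_{zk}$, and hence $X_{zk}$ and $\bar X_{zk}$. So $Q^2$ divides their difference $F_{zk}$, which is affine in each variable and must vanish. This holds for all such $k$, so $F_z$ is a constant multiple of $Q$.

For such a $k$, the polynomial $Q^2$ also divides $X_{zk}=-F_zF_k$. Thus $F_k=QR$, where $R\neq0$ shares no variable with $Q$. At some Boolean point, $z$ and $k$ are then both pivotal, although $F_{zk}=0$. No Boolean type allows this.

Hence every $k\neq z$ occurs in $Q$, and $Q$ does not divide $F_{zk}$. At some interior point we have $F_z=0\neq F_{zk}$. There, $X_{zk}=FF_{zk}$ and $\bar X_{zk}=-(1-F)F_{zk}$. □

Call two variables *rivals* if their two synergies have the same sign, and *linked* otherwise. The sign of a link is that of $X$. By Lemma 2, variables with a rival are unate. Also, every restriction that is not read-once has the same signs as $f$ on its essential variables. The following rules follow from (2) and (4).

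- **(R1)** For a positive link, $F_{ij}\geq0$, so $F_i$ increases with $j$. For a negative link it decreases. If $i,j$ are positively linked and $i$ controls $j$, then $F_j^{i=1}\geq0\geq F_j^{i=0}$.
- **(R2)** Linked variables interact in every restriction in which both are essential. Otherwise $X=\bar X\neq0$ there.
- **(R3)** Rivals that are both positive variables have $X,\bar X\leq0$.
- **(R4)** Type $ij$ gives $\bar X_{ij}<0$, and type $i\vee j$ gives $X_{ij}<0$. A pair with both types is a pair of rivals. A restriction $k\vee ij$ gives a positive link between $i$ and $j$, and $k(i\vee j)$ gives a negative link.

**Lemma 3** *Let $i,j$ be positive, positively linked, and not twins. After possibly exchanging them, there are contexts $u,v$ of types $i$ and $ij$ such that $\bar X_{ik}$ and $\bar X_{jk}$ have opposite signs for every $k$ on which $u,v$ differ.*

*Proof:* The possible types are $0,1,i,j,ij$. Both $ij$ and a literal occur. Take closest contexts $u,v$ with different non-constant types. All other points of the subcube they span have constant type. By (R2), the two types are not $i$ and $j$, so say they are $i$ and $ij$.

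Restrict to this subcube, and negate $k$ if needed so that $u_k=1$. At $j=0$, the variable $i$ is pivotal only at $u$, and (3) gives $\bar X_{ik}<0$. At $p_i=1/2$, the derivative $F_j$ is non-zero only at $v$, and (3) gives $\bar X_{jk}>0$. □

**Lemma 4** *Let $z$ be binate and crossed with $j$. After negating suitable variables, and possibly $f$, some restriction equals $(j\vee w)(z\vee l)$.*

*Proof:* Take closest contexts $v,u$ whose types are literals of $j$ and $z$, respectively. By negations make these types $j$ and $z$. By negating $f,j,z$ together if needed, make the link positive. Restrict to the subcube spanned by the two contexts, with $v=\mathbf0$ and $u=\mathbf1$. Call its other points *inner*.

By (R1), $F_z$ is monotone in each direction. It is increasing, since otherwise $u$ could be moved closer to $v$. Hence $F_z\geq0$ on the subcube. Also $F_j\geq0$: for the same reason if $j$ is binate, and trivially if not. The inner types are therefore among $0,1,zj$, and type $zj$ persists upwards among inner points. Writing $\pi$ for the probability of a type,

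$$0\leq X_{zj}=\pi(zj)\pi(1)-\pi(z)\pi(j).$$

Thus $zj$ and $1$ both occur. In dimension 2 this is the required restriction.

Suppose the dimension is at least 3. At $z=0$, the variable $j$ is pivotal only at $v$. For each direction $r$, formula (3) then gives $\bar X_{jr}>0$. It also gives $X_{jr}<0$ if some point with $r=1$ has type 1.

The inner points are connected, so some inner edge, in direction $r$, leads up from a constant type to $zj$. By (R4) the constant is not 0. Hence $(j,r)$ has type $j\vee\bar r$, which gives $X_{jr}>0$. So $j,r$ are rivals, and $r$ is a negative variable. The neighbour of $u$ in direction $r$ consequently has type 1.

Every other direction is now negatively linked to $j$, so type $zj$ also persists downwards in those directions. Thus all inner points with $r=1$ have type $zj$. Those with $r=0$ cannot have type $zj$, as they lie below a point of type 1. They cannot have type 0, as $r$ is negative. So they have type 1. Two further directions $r',r''$ then have the restrictions $r'\vee r''$ and $j\vee r'r''$, contrary to (R4). □

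### 3.3 Analysis of blocks

A member of $\mathcal K$ that is not read-once can be put in a *normal form* with the following properties:

- all blocks are non-constant, and $2\leq\theta\leq d-1$ in (T);
- every $y_r$ is essential in both $g$ and $h$ (otherwise absorb $y_m$ into $a$ or $b$);
- $g,h$ are non-constant in (S), and $g\neq h$ in (B);
- $m\geq1$ in (C), since the case $m=0$ is an instance of (B).

Fixing $g$ and $h$ at different values turns (B) into a path in its four blocks. Table 1 follows from the proof of Proposition 1 and from Lemma 2. All pairs not listed as rivals are linked.

**Table 1:** Signs in the normal forms.

| Form | Rival groups | Linked positively to $A_1$ | Linked negatively to $A_1$ |
|---|---|---|---|
| (T) | any two blocks | | |
| (S) | $(a,b)$ | | |
| (C) | $(A_1,A_2)$, $(a,b)$ | $y_r$, $a$ | $b$ |
| (B) | $(A_1,A_4)$, $(A_2,A_3)$, $(a,b)$ | $A_2$, $y_r$, $a$ | $A_3$, $b$ |

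We record three properties of normal forms.

- **(K1)** Two linked variables with a common rival lie in the same group (a block, $a$ or $b$), and so have the same rivals. Three mutual rivals occur only in (T).
- **(K2)** The binate variables are $s$ and the $y_r$, and they control all variables of $a$ and $b$. A unate variable that some binate variable does not control therefore lies in a block of (C) or (B), and has a rival.
- **(K3)** In (T), all rivals interact. In (B), $A_2,A_3$ interact unless $(g,h)\equiv(1,0)$, and $A_1,A_4$ interact unless $(g,h)\equiv(0,1)$.

*For the rest of Section 3, let $f$ be a definite function outside $\mathcal K$ with as few variables as possible.* It depends on all its variables and is not read-once. Its proper restrictions lie in $\mathcal K$. It has no twins, since replacing a unate variable by twins preserves membership of $\mathcal K$.

Any non-constant proper restriction $\rho$ can be *enlarged* to a restriction $f^{w=c}$ that depends on every variable except $w$. To see this, consider the contexts for the essential variables of $\rho$. They do not all give the same function, so there are two adjacent ones of which exactly one gives $\rho$. Freeing the variable on which they differ adds exactly one essential variable. Now repeat.

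If $f$ is unate, call a variable *outer* in $\rho$ if it occurs in a restriction of $\rho$ that is a three-variable majority or a path, up to negations. If $f$ is not unate, call a variable outer in $\rho$ if it is unate in $f$ and some binate variable of $\rho$ does not control it in $\rho$.

Being outer persists under enlargement. In a normal form, outer variables lie in blocks. This follows from (K2), or, for unate $f$, from the fact that fixing one block of (B) leaves a read-once function. If one variable of a block is outer, then so is every variable left essential by a restriction of that block. For unate $f$, all block variables are outer.

**Lemma 5** *In the normal form of a proper restriction of $f$, a block containing an outer variable has just one variable.*

*Proof:* Suppose otherwise, and enlarge the restriction to $f_0=f^{w=0}$, negating $w$ if needed. Make the other unate variables positive. By (K1), $f_0$ has a block with a set $V$ of at least two outer variables. Its tree has two sibling leaves $i,j$, which by duality are joined by AND. Let $k$ be a common rival.

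Every variable other than $w$ has the same signs with $i$ as with $j$. Since $i,j$ are not twins in $f$, Lemma 3 gives a context $u$ in which

$$f=i(j\vee w). \tag{5}$$

Thus $j,w$ are negatively linked. Put $f'=f^{i=1}$ and $f''=f^{j=1}$. Both lie in $\mathcal K$ and neither is read-once. They depend on all their variables, except that $f''$ may not depend on $w$. The variable $j$ is outer in $f'$.

*Case I: $w$ is a rival of $k$.* Put $M=V\cup\{w\}$. By (K1), $M\setminus\{i\}$ is the variable set of a block of $f'$.

Suppose that $f''$ depends on $w$ and that $i,w$ are rivals. Then $f''$ has form (T). The variable $w$ is a rival of all of $V\setminus\{j\}$ and is linked to all of $V\setminus\{i\}$, so $V=\{i,j\}$. The block of $f'$ is then $j\vee w$, and $f^{i=j=1}$ does not depend on $w$. This is impossible in the threshold function $f''$.

Hence either $f''$ does not depend on $w$, or $M\setminus\{j\}$ is one of its groups. In both $f'$ and $f''$, fixing the variables of $M$ therefore leaves only two functions. These must be the two functions $\gamma_0\leq\gamma_1$ left by fixing $V$ in $f_0$. As $(i,j)$ has no OR type, $f^{00}=f^{10}\wedge f^{01}$. It follows that $f=\gamma_0\vee A\gamma_1$ for a function $A$ of $M$.

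The set where $\gamma_0<\gamma_1$ is neither empty nor everything. An edge leaving it gives a restriction $A\wedge r$ or $A\vee r$, with $r$ a literal. By Lemma 1, $A$ is read-once. So $f$ has twins, a contradiction.

*Case II: $w$ is linked to $k$.* Now $w$ is neither in the block of $j$ nor a rival of $j$. So $f'$ has form (C) or (B), and we take $j\in A_1$. In (B), the OR type in (5) excludes $w\in A_2$. Three possibilities remain.

*(a) Form (C), with $w$ in the mirror pair.* At $u$ we have $A_1=j$, $A_2=1$ and $h=w$. Lower the variables of $A_2$ to a minimal true point; this preserves (5). We may take $k$ to be pivotal there.

Every other variable of the mirror pair has a value towards which $g$ increases and $h$ decreases. By Table 1, $F_j$ increases towards that value, and hence so does $F_i$. Free those not yet at that value, together with $i,j,w,k$. At $j=k=1$ we have $F_i=1$ throughout. By monotonicity in $j,k$, this restriction is

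$$i\wedge(jk\vee jg\vee kh).$$

In it, $h$ is non-constant and $g\not\equiv0$. If $g\equiv1$, we obtain $i(j\vee k)$, contrary to the rivalry of $j,k$. Otherwise the bracket has a binate variable or restricts to a path, contrary to Lemma 1.

*(b) Form (B), with $w\in A_3$.* Let $x$ be a variable of $A_2$. Suppose that $(i,w)$ has an OR type. It occurs at $j=1$, so $f''$ depends on $w$. By (5) and (R4), $i,w$ are rivals. Then $i$ and $x$ are linked and share the rival $w$ in $f''$. By (K1), $x$ is a rival of $k$, which is false. Hence $F_{iw}\geq0$.

Fix variables so that the four blocks are $j,x,w,k$ and $f'$ is a path. At $j=x=k=1$, the function $f$ is 1 for $i=1$ and is 0 for $i=w=0$. So it is also 0 for $i=0,w=1$. By monotonicity the restriction is the conjunction of $i$ with a path, contrary to Lemma 1.

*(c) Form (B), with $w$ in the mirror pair.* At $u$ we have $A_2=A_3=1$, $A_4=0$ and $h=w$. Lower $A_3$ to a minimal true point, with pivotal variable $l$. Set $j=0$, and free $i,w,l$ and the variables of $A_4$. For $l=0$ we have $f\leq f'=0$. For $l=w=1$ we have $f=i\vee\chi$, where $\chi$ depends only on the variables of $A_4$ and vanishes at $u$.

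If $\chi$ is non-constant, we obtain $l(i\vee k')$ with $k'$ a rival of $i$, contrary to (R4). If $\chi\equiv0$, the pair $(l,w)$ has type $l\bar w$ at $i=0,A_4=1$. It has type $lw$ at $i=1,A_4=0$. Then $w$ is binate and $F_{lw}$ changes sign, contrary to (R1). □

### 3.4 Analysis of monotone influences

**Proposition 2** *The function $f$ is not unate.*

*Proof:* Suppose that $f$ is increasing. We identify Boolean points with their sets of true variables.

First, $f$ cannot equal

$$x_1x_2\vee x_3x_4\vee x_1x_4g\vee x_2x_3h \tag{6}$$

with $g,h$ increasing functions of the other variables. A variable $r$ essential in both would give the restrictions $x_3\vee x_1r$ and $x_1\vee r$, contrary to (R4). So $g,h$ have disjoint variables. They are read-once by Lemma 1, which puts $f$ in $\mathcal K$.

Nor is $f$ in Stetsenko's list. The path and the majority lie in $\mathcal K$, and the last function in (1) has form (6). For $n\geq4$, the first function in (1) has the restrictions $x_2\vee x_3$ and $x_1\vee x_2x_3$.

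By enlargement and duality, some $f_0=f^{w=0}$ is therefore not read-once and depends on all other variables. It has form (T) or (B), and its blocks are single variables by Lemma 5. Put $f_1=f^{w=1}\geq f_0$.

*Form (T).* No set of size $\theta-2$ is true in $f_1$, since that would give $w\vee ij$ for rivals $i,j$. Take a set of size $\theta-2$, and its extensions by one of three further variables $x,y,z$. If exactly one extension is true in $f_1$, we obtain $x\vee yz$, contrary to (R4). If exactly two are, we obtain $t_2(x,y,z\vee w)$. This is either $f$ itself, which has no twins, or is excluded by Lemma 5.

So sets of size $\theta-1$ that differ by an exchange have the same value in $f_1$. As $w$ is essential, all are true. Hence $f=t_\theta$, a contradiction.

*Form (B).* Call the blocks $x_1,\ldots,x_4$. Since $f$ does not have form (6), it is true at $\{x_2,x_4\}$ or $\{x_1,x_3\}$ in some context.

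We first exclude this in a context where $f_0$ is a path. By symmetry, let that path be $x_1x_2\vee x_2x_3\vee x_3x_4$, and let $\{x_2,x_4\}$ be true in $f_1$. Table 1 and (R4) give the following values of $f_1$ in turn.

- $\{x_2\}$ is true, or else $(x_3,x_4)$ has an OR type.
- $\emptyset$ is false, or else $w\vee x_2x_3$ occurs.
- $\{x_1\}$ is false, or else $(x_1,x_2)$ has an OR type.
- $\{x_3\}$ is false, or else $t_2(x_2,x_3,w)$ and $x_2\vee x_3w$ both occur at $x_4=0$.
- $\{x_1,x_3\}$ is false, or else this pair has an AND type.

If $\{x_4\}$ is true, then $f_1=x_2\vee x_4$, and $w$ is a twin of $x_3$. If not, $\{x_1,x_4\}$ is false because $(x_1,x_2)$ has no OR type. Then $f_1=x_2\vee x_3x_4$, and $w$ is a twin of $x_1$. Both outcomes are excluded as in form (T).

Thus the value at one of the two sets, say $\{x_2,x_4\}$, differs between two contexts with the same value of $w$. Some variable $r$ of $a$ or $b$ is pivotal at that set. It is positively linked to $x_1$ or $x_3$, so it remains pivotal when that variable is added. But $f$ is then identically 1, a contradiction. □

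### 3.5 Analysis of ambiguous influences

**Lemma 6** *No two binate variables of $f$ are crossed.*

*Proof:* Suppose that $z,j$ are. Neither has a rival, so (K2) gives the following principle:

(∗) In a restriction where one of them is binate and does not control the other, both are binate.

Pass to a restriction with fewest variables in which they are crossed and binate. By Lemma 4 and negations, it equals $(j\vee w)(z\vee l)$ when the remaining variables $R$ are all 1. Fixing any member of $R$ at 1 makes both variables positive, by minimality and (∗). So $F_z,F_j$ can be negative only at $R=\mathbf0$, and by (R1) both increase with $R$. Also $F_z$ increases with $j,w$ and decreases with $l$, while $F_j$ increases with $z,l$ and decreases with $w$.

On $l=1$, the derivative $F_z$ vanishes at $R=\mathbf1$, and hence whenever $R\neq\mathbf0$. Its minimum $-1$ is taken at $R=\mathbf0$, $j=w=0$. By (R2), applied at $w=0$ and at $j=0$, it vanishes at all other points with $l=1$. The symmetric statement holds for $F_j$ on $w=1$. With the monotonicities above, this gives the following types of $(j,z)$.

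| $(w,l)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|
| $R=\mathbf0$ | $j\vee\bar z$ | $z\vee\bar j$ | constant |
| $R\neq\mathbf0$ | $j$ | $z$ | constant |

By minimality, $R$ is a single variable $r$.

Apply (∗) at $w=0$. The minimum of $F_j$ there is $-1$, so $f=\bar j$ at $r=w=l=z=0$. Symmetrically, $f=\bar z$ at $r=w=l=j=0$. The restriction $w=z=0$ is therefore $jl\vee\bar j\bar r$. By (R2), $l$ and $\bar r$ are rivals, and both are positive. In particular, the constant type at $r=0$ is 1.

Now set $j=0$. We obtain $w(z\vee l)$ for $r=1$, and $w\vee\bar z$ for $r=0$. Formula (3) gives $\bar X_{l\bar r}>0$, contrary to (R3). □

**Lemma 7** *No binate variable of $f$ is crossed with any variable.*

*Proof:* Otherwise there is a restriction $(j\vee w)(z\vee l)$ with $z$ binate in $f$. By Lemma 6, $j$ and $w$ are positive. They are negatively linked by (R4).

Fix further variables at their values in this context, one at a time, for as long as $z$ can be kept binate. Call the result $f^*$. Let $R$ be its remaining variables, oriented so that the context is $R=\mathbf1$. Then $F_z$ is negative only at $R=\mathbf0$.

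Let $\Phi$, $\Psi$ and $\eta$ be the restrictions of $f^*$ to $w=0$, to $j=0$, and to both. As $F_z$ increases with $j,w$, it is negative somewhere in $\eta$. So $\eta$ depends on $z$ and on all of $R$, and $z$ is binate in $\Phi$ and $\Psi$. By (K2) and Lemma 5, both have form (C) or (B), with $A_1=j$ and $A_1=w$ respectively. Each of them gives an expression

$$\eta=A_2h\quad\text{in (C)},\qquad \eta=A_3(A_4\vee A_2h)\quad\text{in (B)}. \tag{7}$$

*The variables $j,w$ have the same rivals in $f^*$.* Suppose that $k$ is a rival of $j$ but not of $w$. Its only rival in $\Phi$ is $j$, so it has none in $\Psi$. It is unate and occurs in $\eta$. In $\Psi$, therefore, $k$ belongs to $b$, and $a$ is constant.

Hence $z$ controls $k$ in $\eta$. By (7), this rules out (B) for $\Phi$ and forces $\eta\leq\bar z$. That in turn rules out (B) for $\Psi$.

In $\Psi$, the variable $l$ is pivotal at $w=1$, so it is not in $b$. If it were one of the $y_r$, then $\eta$ would restrict to $\bar z\bar l$, contrary to $F_{zl}\leq0$. So $l\in A_2$ in $\Psi$, and $l$ is essential and positive in $\eta$. In $\Phi$, then, $F_l$ takes the value 1 for both values of $j$, which puts $l$ in $A_2$ there too.

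Since $l$ is a rival of $w$, we have $k\neq l$, and so $k\in R$. The derivative of $\eta$ in $z$ vanishes when $k=1$. By (7), the block $A_2$ of $\Phi$ then vanishes when $k=1$. So $\Phi$ does not depend on $l$ at $R=\mathbf1$, a contradiction.

*They also have the same signs on their links.* By (7), the form is (C) or (B) according as the rivals meet $\bar z$ at an AND or an OR in the tree of $\eta$. In (B), $A_3$ consists of the other variables that meet the rivals at an AND, and $A_2$ consists of the rivals of $A_3$. These data are thus the same for $\Phi$ and $\Psi$. Table 1 now determines the link with every variable of $\eta$ from its polarity in $\eta$. Only $l$ can be absent from $\eta$, and then it is positively linked to both $j$ and $w$.

By the dual of Lemma 3, $j,w$ are twins in $f^*$. So $f^*$ is a proper restriction of $f$. In it, $j,w$ are outer and lie in one block by (K1). This contradicts Lemma 5. □

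**Proposition 3** *The function $f$ has no binate variable.*

*Proof:* Let $N(i)$ be the number of Boolean points at which $i$ is pivotal. For any pair, types other than literals contribute equally to the two counts. By Lemma 6, a binate variable therefore controls every other binate variable whose count is no larger.

Choose a binate $z$ with $N(z)$ largest. Orient the other variables so that they are positively linked to $z$. Let $I$ be the set of those that $z$ controls, and $O$ the set of the rest. The members of $O$ are unate, and they control $z$ by Lemma 7.

By (R1), $F_z=0$ whenever the variables of $O$ are not all equal. Also, $f$ is increasing in $I$ at $z=1$ and decreasing in $I$ at $z=0$. Hence, unless $O=\mathbf0$ or $O=\mathbf1$, the value of $f$ depends on $O$ alone.

*Step 1: $|O|\neq1$.* Suppose $O=\{x\}$. Negating all variables if needed, let $x$ be positive. Fixing $(x,z)$ gives

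$$f^{11}\geq f^{10}\geq f^{00}\geq f^{01},$$

where the first and last functions are increasing in $I$. Since $z$ is binate, $f^{00}(\mathbf0)=1$ and $f^{10}(\mathbf1)=0$. So $f^{11}\equiv1$ and $f^{01}\equiv0$. After negating $I$,

$$f=zx\vee\bar z\varphi,$$

where $\varphi$ is increasing, depends on $x$, and is non-constant for each value of $x$. We claim that

$$\varphi=xA\vee xa\vee Ab \tag{8}$$

for read-once $A,a,b$ on disjoint variables.

Suppose first that $\varphi$ is not read-once. For $i,j\in I$, let $p_z\to1$ in (2). To first order, $X_{ij}$ is $p_xF_{ij}$ and $\bar X_{ij}$ is $-(1-p_x)F_{ij}$. So rivals within $I$ cannot interact. By (K3), $\varphi$ has form (B). Taking $x\in A_1$, we also get $(g,h)\equiv(1,0)$ and $A_1=x$. This is (8).

Suppose next that $\varphi$ is read-once. Then $x$ is not a child of the root. If its depth is at least 3, then up to duality $\varphi$ restricts to $r\vee q(x\vee t)$. At $z=t=0$ we obtain $r\vee qx$, so $q,x$ are linked. At $r=0,t=1$ we obtain $zx\vee\bar zq$, contrary to (R2). So $\varphi$ is $A\vee xa$ or $A(x\vee b)$, and both are instances of (8).

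Now (8) gives $f=xA\vee x(z\vee a)\vee A\bar zb$. This has form (C), a contradiction.

*Step 2: the selector.* We show that, after negations, $f$ is given by the expression (S), (C) or (B), with single-variable blocks, where $g$ is increasing, $h$ is decreasing, and neither is constant. For $O=\emptyset$, take $s=z$.

Let $|O|\geq2$, and put $g=f^{O=\mathbf1}$ and $h=f^{O=\mathbf0}$. Both depend on $z$, and both are read-once by Lemma 1. As $z$ controls $I$, we can write $g=z\circ g'$ and $h=\bar z\circ'h'$. If the two operators agree, (R1) gives the required monotonicity, after negating $I$ if both are OR.

If they differ, we may negate all variables to arrange that $g=zg'$ and $h=\bar z\vee h'$, with $g',h'$ increasing. Some $x\in O$ is positive, since otherwise a constant would lie between the non-constant functions $g$ and $h$. Suppose that $r$ is essential in both $g'$ and $h'$. Fix the rest of $I$ so that $g'=r$, and take $p_z=1/2$ and $p_r=0$. Let $\alpha$ and $\beta$ be the probabilities that the variables of $O\setminus\{x\}$ are all 1 and all 0. By (3),

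$$X_{rx}\geq\frac{\beta}{2}\Bigl(\frac{\alpha}{2}-(1-\alpha)\Bigr),$$

which is positive for $\alpha>2/3$ and $\beta>0$. By (R3), $r,x$ are positively linked. But $r$ is pivotal at $O=\mathbf0$ and ceases to be so when $x$ is raised, contrary to (R1). So $g',h'$ have disjoint variables, and negating those of $h'$ gives the required monotonicity.

In particular, $(g,h)$ takes both values $(1,0)$ and $(0,1)$. Now make all variables of $O$ positive. The two special points become complementary non-empty sets $K,L\subseteq O$. Their proper supersets are true and their proper subsets are false. Let $f_K$ be the restriction to $O$ with $K$ true and $L$ false, and define $f_L$ conversely. If $|O|=2$, we have (C).

Otherwise, by symmetry, let $|K|\geq2$. Any two variables $x,x'\in K$ have both AND and OR types in $f_K$, so they are rivals. The same holds within $L$. If $L=\{l\}$, fix the rest of $K$ at 1, take $p_l=\varepsilon$, and give $z$ and $I$ probability $1/2$. For the pair $(x,x')$ we get $F^{11}\geq G$, $F^{00}\geq\varepsilon H$ and $F^{10},F^{01}\leq\varepsilon$. For small $\varepsilon$ this contradicts (R3). Hence $|L|\geq2$.

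The function $f_K$ has form (T) or (B). Suppose it has form (T). A block contains at most one member of $K$ and one of $L$. It cannot contain one of each, since a member of $K$ is pivotal at both values of a member of $L$. So the blocks are single variables.

The maximal false set $L$ contains exactly $\theta-1\geq1$ essential variables; let $l$ be one of them. In $f_L$, fix the rest of $L$ at 1 and $K\setminus\{x,x'\}$ at 0. The result is $l\vee xx'$, contrary to rivalry.

So $f_K$ has form (B), and $|K|=2$ by (K1). Symmetrically $|L|=2$. Thus $f_K$ is a path with middle pair $K$, and $f$ is given by (B).

*Step 3: the mirror pair.* The variables essential in both $g$ and $h$ are binate. List them as $y_1,\ldots,y_m$ by decreasing $N$, so that each controls the later ones. A variable occurring in only one of $g,h$ does not control any $y_r$, because of the other function. By Lemma 7, every $y_r$ controls it.

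By (R1), the functions $g^{y_1=0}\leq g^{y_1=1}$ thus have no essential variable in common. One of them must be constant, so $g=y_1\circ_1g_2$. Likewise $h=\bar y_1\circ'_1h_2$. Repeating this gives two lists, ending in functions $a,b$ of disjoint variables. These are read-once by Lemma 1; if $m=0$, the selector is (S) and the lemma is applied with $s$.

For $r<m$ we have $\circ_r=\circ'_r$, since otherwise $F_{y_ry_m}$ changes sign. After negating the variables of $b$, the pair $(g,h)$ is a mirror pair. Hence $f\in\mathcal K$, a contradiction. □

Propositions 2 and 3 show that no counterexample exists. Together with Proposition 1, this proves Theorem 1.

## 4 The qualitative patterns under indirect evidence

We now let the effect take values in any finite set $\mathcal E$. The causes and intermediate variables remain binary. Let $\mathbf F(p)\in\mathbb R^{\mathcal E}$ be the distribution of the effect.

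An indirect observation is described by a likelihood vector $\lambda\geq0$. With $L=\lambda\cdot\mathbf F$, the induced intercausal sign is that of $LL_{ij}-L_iL_j$. Call $f$ *robust* if, for each $\lambda$ and each pair, this polynomial does not take both signs. The sign may depend on $\lambda$. Every function of at most two variables is robust, since the polynomial is then constant.

**Theorem 2** *Let $f:\{0,1\}^n\to\mathcal E$ depend on all its $n\geq3$ variables.*

1. *If $f$ takes two values, it is robust if and only if it is read-once or has form (S), up to negation of variables.*
2. *If $f$ takes at least three values, it is robust if and only if there is a variable $s$ such that $f^{s=1}$ and $f^{s=0}$ depend on disjoint sets of variables, and each takes at most two values and is read-once.*

*In particular, a robust function takes at most four values.*

*Proof:* (1) Up to scale, a non-constant $L$ is $c+F$ or $c+1-F$, with $c\geq0$. The corresponding polynomials are $X_{ij}+cF_{ij}$ and $\bar X_{ij}-cF_{ij}$ (cf. [1]). In a read-once function or in (S), the proof of Proposition 1 shows that each pair either does not interact or has synergies of weakly opposite signs. Both polynomials then have constant sign.

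Conversely, a robust function is definite. Suppose it is not read-once and has interacting rivals, taken to be positive. By duality they have an AND type. In that context $X_{ij}+cF_{ij}=c$. For small $c>0$ the same polynomial is negative elsewhere, by (R3) and Lemma 2. So rivals cannot interact.

By Theorem 1 and (K3), only (S) and (C) remain. In (C), the blocks fail to interact only if $h=\bar g$, which forces $g=y_1$. Then $f=y_1A_1\vee\bar y_1A_2$ has form (S).

(2) Suppose $f$ has the stated form. For pairs containing $s$, the sign is constant by (3). Variables on different sides do not interact, and $-L_iL_j$ has constant sign. For two variables on the side described by $G$, write $L$ as $c+dG$ or $c+d(1-G)$. Here $c,d\geq0$ do not involve the variables of $G$, and the choice between the two expressions depends only on $\lambda$. The argument for read-once functions in (1) applies.

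Now let $f$ be robust. Any real vector $\lambda$ becomes a likelihood when a large constant $c$ is added to its entries. The resulting polynomial is

$$(c+L)L_{ij}-L_iL_j. \tag{9}$$

Letting $c\to\infty$ shows that $L_{ij}$ has constant sign for every real $\lambda$. Hence

$$\mathbf F_{ij}=\phi_{ij}\,\mathbf v_{ij} \tag{10}$$

for a fixed vector $\mathbf v_{ij}$ and a polynomial $\phi_{ij}\geq0$.

At a Boolean point, $\mathbf F_i$ is zero or a difference of two unit vectors. If $\mathbf F_{ij}=0$ in a context, the type there depends on at most one of $i,j$. Call $i$ *simple* if the values of $\mathbf F_i$ are all parallel, so that $i$ always switches between the same two effect values. Otherwise call it *compound*.

*A function with only simple variables takes at most two values.* Variables switching between different pairs of values do not interact. So each $\mathbf F_i$ involves only variables with the same pair as $i$. If two pairs occurred, two non-interacting variables would be pivotal in one context, which is impossible.

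*A compound variable $z$ interacts with every other variable $k$.* Otherwise, by (9), $L_zL_k$ has constant sign for every $\lambda$. Suppose that $\mathbf F_z$ and $\mathbf F_k$ are linearly independent at an interior point. Choose $\lambda$ so that $L_z=0\neq L_k$ there, with $L_z\not\equiv0$. A non-zero polynomial that is affine in each variable takes both signs near each of its zeros. So $L_zL_k$ changes sign, a contradiction.

Thus $\mathbf F_z=P\mathbf Q$ and $\mathbf F_k=R\mathbf Q$, where $P,R$ are polynomials and the entries of $\mathbf Q$ have no common factor. Neither $P$ nor $R$ shares a variable with $\mathbf Q$. If $P$ involved $p_l$, then $\mathbf F_{zl}=P_l\mathbf Q$ would violate (10). So $P$ is constant. Then $z,k$ are pivotal in one context, again a contradiction.

*There is at most one compound variable.* Suppose that $i,j$ are compound, and write $\phi,\mathbf v$ for the non-zero factors in (10). Take $\lambda_0\perp\mathbf v$, and $\mu$ with $\mu\cdot\mathbf v=1$. Put $L^0=\lambda_0\cdot\mathbf F$. Apply (9) to $\lambda_0+(\tau/c)\mu$ and let $c\to\infty$. We find that $\tau\phi-L^0_iL^0_j$ has constant sign for every real $\tau$. Hence

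$$L^0_iL^0_j=\kappa\phi$$

for a constant $\kappa$. For generic $\lambda_0\perp\mathbf v$, we have $\kappa\neq0$.

If $\phi$ involved $p_k$, then $\mathbf F_{ijk}\neq0$ would make $\mathbf v_{ik}$ and $\mathbf v_{jk}$ parallel to $\mathbf v$. The left side would then not involve $p_k$. So $\phi$ is constant, and therefore so is $L^0_i$.

It follows that the values of $\mathbf F_i$ lie on a line parallel to $\mathbf v$. This line misses the origin, since $i$ is compound. As $i$ interacts with a third variable, $\mathbf F_i$ takes at least two values at Boolean points with $j=0$. Setting $j=1$ translates these by $\phi\mathbf v$, so at least three values occur. All lie on the sphere of radius $\sqrt2$, which meets a line in at most two points. This is a contradiction.

So there is exactly one compound variable $s$. Each of $f^{s=1},f^{s=0}$ takes at most two values. They share no essential variable, since otherwise $f$ would take only two values. If $f^{s=1}$ is non-constant, one of its values is not taken by $f^{s=0}$. The indicator of that value is definite and has the form $s\wedge g$. By Lemma 1, $f^{s=1}$ is read-once, and symmetrically so is $f^{s=0}$. □

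## 5 Conclusions and further research

Lucas [5] introduced the study of Boolean interaction functions through their qualitative patterns, and noted the signs of the two-cause exclusive OR. Theorem 1 completes the catalogue as far as unambiguous product synergies are concerned. Its main contribution is to cover causes with ambiguous influences: these are exactly the switch variable and the shared variables of a mirror pair. Since every form is described by trees of total size $O(n)$, there are at most $n!\,2^{O(n)}$ definite functions of $n$ variables.

Druzdzel and Henrion [1] showed that unobserved causes can reverse an intercausal sign. They gave a criterion for a given probability table, and related indirect evidence on a binary effect to the additive synergy. That relation is the starting point of Theorem 2. For set systems, the requirement that every $X_{ij}$ be non-positive is the Rayleigh property [10], and the negative dependence of threshold events is well known [6]. Here the signs may vary from pair to pair, and are required of both the true set and the false set. The last step of Lemma 1 is essentially the characterisation of read-once functions due to Gurvich [2] and to Karchmer et al. [4].

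Two questions remain open. One is the classification for many-valued effects when only direct findings, of the form $E\in\mathcal S$, are admitted. The other is the classification for many-valued intermediate variables, as in the general noisy-MAX.

## References

[1] M.J. Druzdzel and M. Henrion. Intercausal reasoning with uninstantiated ancestor nodes. In: *Proceedings of the 9th Conference on Uncertainty in Artificial Intelligence*, 1993, pp. 317–325.

[2] V.A. Gurvich. On repetition-free Boolean functions. *Uspekhi Matematicheskikh Nauk*, 32(1) (1977) 183–184.

[3] D. Heckerman and J.S. Breese. Causal independence for probability assessment and inference using Bayesian networks. *IEEE Transactions on Systems, Man and Cybernetics*, 26(6) (1996) 826–831.

[4] M. Karchmer, N. Linial, I. Newman, M. Saks and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Mathematics*, 114 (1993) 275–282.

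[5] P.J.F. Lucas. Bayesian network modelling through qualitative patterns. *Artificial Intelligence*, 163 (2005) 233–263.

[6] R. Pemantle. Towards a theory of negative dependence. *Journal of Mathematical Physics*, 41 (2000) 1371–1390.

[7] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. In: *Proceedings of the 37th International Colloquium on Automata, Languages and Programming*, 2010, pp. 408–419.

[8] V.A. Stetsenko. On almost bad Boolean bases. *Theoretical Computer Science*, 136 (1994) 419–469.

[9] A.A. Voronenko, V.S. Fedorova and D.V. Chistikov. Iterated Boolean functions in the elementary basis. *Russian Mathematics*, 55(11) (2011) 61–65.

[10] D.G. Wagner. Negatively correlated random variables and Mason's conjecture for independent sets in matroids. *Annals of Combinatorics*, 12 (2008) 211–239.

[11] M.P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44 (1990) 257–303.

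[12] M.P. Wellman and M. Henrion. Explaining 'explaining away'. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15 (1993) 287–292.
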